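# A sharp dimension threshold for data-driven stable manifold control of fully actuated systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the semi-global guarantees of the data-driven stable manifold (DD-SM) method of Chen and Zhu can be made global. The method learns the drift and its Jacobian separately, so its characteristic system need not be Hamiltonian. We consider $\dot x=f(x)+u$ with smooth, globally Lipschitz $f$ and cost $\frac12\int(|x|^2+|u|^2)\,dt$. The learned stable manifold is assumed to be a graph, and both the learned Jacobian and the derivative of the learned drift are assumed to be within $\eta$ of $Df$.

With at most two states, small $\eta$ gives exponential stability and a relative optimality gap $O(\eta)$, with constants depending only on the Lipschitz constant. With three or more states this fails. We construct one system, with optimal feedback $u=-x$, and models of it with arbitrarily small error whose stable manifolds are smooth global graphs, but whose feedback laws trap an open set of states away from the origin. For every $\mu>0$, errors of order $R^{-\mu}$ can cause this failure inside a ball of radius $R$, provided the Lipschitz bound is large enough in terms of $\mu$. Using the derivative of the learned drift as the Jacobian restores the guarantee in every dimension.

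## 1 Introduction

The stable manifold method computes an infinite-horizon optimal feedback from the characteristic system of the Hamilton–Jacobi–Bellman (HJB) equation [1, 2]. That system contains both the drift and its Jacobian. When the dynamics are unknown, both must be obtained from data.

The DD-SM method of Chen and Zhu [3] learns them as two separate objects, by extended dynamic mode decomposition (EDMD) on an augmented system. It reads the feedback directly from the resulting stable manifold, so the learned Jacobian does not have to be the derivative of the learned drift. If this manifold is a graph over a fixed bounded domain, Theorems 6.1 and 6.2 of [3] give stability and near-optimality for model errors below a threshold. The threshold depends on the domain, through a factor exponential in the time that a characteristic needs to approach the equilibrium [3, Lemma 6.5].

Can this dependence be removed? For fully actuated systems and $C^1$-accurate models, we show that it can exactly when there are at most two states. In higher dimensions the obstruction is the inconsistency between the two learned objects.

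### 1.1 Related Work

An estimate with a similar exponential factor appears in Chen's analysis of neural approximations of stable manifolds [4]. The results of [3, 4] are sufficient conditions and do not decide whether the factor is needed. Robustness of optimal regulators through their value functions is classical [5], and the consistent case of Theorem 3.1 follows that line of argument. For linear-quadratic problems, certainty equivalence has an optimality gap quadratic in the model error [6]. Predictive control with inexact derivatives has local stability guarantees [7]. We know of no earlier counterexample or dimension threshold for the global question.

Several classical ideas enter the proofs. In the plane, a field of extremals of a parametric variational problem is a Mayer field, while in higher dimensions it need not be [8]. Section 3 gives a quantitative version of the first fact. The amplification of circulation by stretching, and the contrast between two and three dimensions, are familiar from dynamo theory [9]. Our stretching maps are the Plykin construction and the Smale–Williams solenoid [10, 11].

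### 1.2 Contributions

Items (1)–(3) concern the problem and the error model described in the abstract, made precise in Section 2.

(1) For $n\le2$, or for consistent models in any dimension, we prove exponential stability and a cost at most $1+C\eta$ times the optimum. The error threshold and the constants depend only on the Lipschitz constant of $f$. If the graph covers only a ball, the conclusion holds on a fixed fraction of that ball (Theorem 3.1).

(2) For $n\ge3$ we construct a single system, with bounded derivatives of all positive orders, for which no positive error tolerance guarantees global stabilization (Theorem 5.2). Its exact stable manifold is a linear subspace, and the learned ones are smooth global graphs. Even with an exactly known drift, the cost ratio can be arbitrarily large.

(3) For conservative drifts that vanish on the unit ball, with $n\ge3$ and a large enough Lipschitz bound, the worst-case tolerance on the ball of radius $R$ lies between two negative powers of $R$ (Theorem 5.1 and Proposition 5.1). It is therefore exponentially small in the transit time $\log R$.

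(4) For a single-input system with four states, we exhibit one fixed Jacobian error pattern whose amplitude $\eta$ produces a relative gap of exact order $\eta^2R^{2\mu}$ (Proposition 6.1).

The main difficulty is to turn a tiny error into a large one without folding the stable manifold. We first build an invariant cylinder whose cross-sections are stretched exponentially on their way to the origin. On this cylinder we find a family of extremal fields, some of which almost circle forever around a narrow neck. We then stack these fields in a thin layer. The stretching makes their deviation from the optimal field so small that a tiny Jacobian error removes it.

### 1.3 Organization

Section 2 fixes the model. Section 3 proves the positive result. Section 4 constructs the extremal fields, and Section 5 derives the counterexamples. Section 6 gives the single-input example. The appendix constructs the stretching flow.

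### 1.4 Notation

Smooth means $C^\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_R$ for the open ball about $0$. The derivative along a vector $Z$ is $D_Z$, or $Z\varphi$ for a scalar function $\varphi$. Vectors are identified with one-forms. In the plane, $x^\perp=(-x_2,x_1)$ and $\operatorname{curl}a=\partial_1a_2-\partial_2a_1$. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

Let $\mathcal F_n(L)$ be the set of smooth $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$ and $\|Df\|\le L$. Consider
$$
\dot x=f(x)+u,\qquad J(x_0,u)=\frac12\int_0^\infty(|x|^2+|u|^2)\,dt,\qquad V(x_0)=\inf_uJ(x_0,u).
$$
The Hamiltonian is $H(x,p)=p\cdot f-\frac12|p|^2+\frac12|x|^2$. Every trajectory satisfies
$$
\Big|\frac{d}{dt}|x|^2\Big|\le(2L+1)(|x|^2+|u|^2),\tag{2.1}
$$
so trajectories of finite cost tend to $0$.

**Definition 2.1.** An *$\eta$-surrogate* of $f$ is a smooth pair $(\hat f,\theta)$ with $\hat f(0)=0$ and
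$$
\|D\hat f-Df\|\le\eta,\qquad\|\theta-Df\|\le\eta .
$$
It is *consistent* if $\theta=D\hat f$. Its characteristic system is
$$
\dot x=\hat f(x)-p,\qquad\dot p=-\theta(x)^\top p-x.\tag{2.2}
$$

This is the approximate characteristic system of [3] with known input matrix $I$. The next definition expresses the graph hypothesis [3, Assumption 5].

**Definition 2.2.** A *stable graph* over an open set $\Omega\ni0$ is a smooth map $p:\Omega\to\mathbb R^n$ with $p(0)=0$ such that, for $X=\hat f-p$,
$$
Dp\,X+\theta^\top p+x=0,\tag{2.3}
$$
the matrix $DX(0)$ is Hurwitz, and every forward orbit of $X$ stays in $\Omega$ and tends to $0$.

The DD-SM feedback is $u=-p(x)$. We denote its cost on the true system by $J_p(x_0)$.

For $\eta<1$, the form $x\cdot p$ decreases strictly along the linearization of (2.2). The origin is therefore hyperbolic with an $n$-dimensional stable space, and a stable graph is an open part of the stable manifold. In all our examples $\Omega=\mathbb R^n$ and $X$ is complete, so the graph is the whole stable manifold.

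**Remark 2.1.** Definition 2.1 implies the bounds $|\hat f-f|\le\eta|x|$ and $\|\theta-Df\|\le\eta$ used in [3]. The additional bound on $D\hat f$ strengthens our counterexamples and is a hypothesis of our positive result. For a fixed invariant dictionary on a bounded domain it holds up to a constant, since $\hat f-f$ then lies in a fixed finite-dimensional space. Our counterexamples limit what can be deduced from these error bounds. We do not claim that a particular EDMD run produces them.

Call $f$ *conservative* if $x\cdot f(x)=0$ for all $x$.

**Lemma 2.1.** *Let $f\in\mathcal F_n(L)$ be conservative. Then $V=\frac12|x|^2$, the optimal feedback is $u=-x$, and every control of finite cost satisfies*
$$
J(x_0,u)-V(x_0)=\frac12\int_0^\infty|u+x|^2dt.\tag{2.4}
$$
*For any smooth $w$, put $F=f-x$, $p=x+w$ and $X=F-w$. Then*
$$
\mathcal R:=Dp\,X+Df^\top p+x=Dw\,X+DF^\top w.\tag{2.5}
$$

*Proof.* Since $\frac{d}{dt}\frac12|x|^2=x\cdot u$, completing the square gives (2.4). Differentiating $x\cdot f=0$ gives $Df^\top x=-f$, and (2.5) follows. ∎

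## 3 Domain-independent guarantees

In this section $f\in\mathcal F_n(L)$, $p$ is a stable graph of an $\eta$-surrogate, and $\eta\le1/4$. Unless stated otherwise, constants depend only on $L$. Let $\phi_t$ be the flow of $X$, and set
$$
l=\tfrac12(|x|^2+|p|^2),\qquad U=\int_0^\infty l\circ\phi_t\,dt,\qquad e=(\theta-D\hat f)^\top p,
$$
$$
h=p\cdot\hat f-\tfrac12|p|^2+\tfrac12|x|^2=p\cdot X+l .
$$
Both $\phi_t$ and $D\phi_t$ tend to zero exponentially, uniformly on compact subsets of $\Omega$. Hence $U\in C^1(\Omega)$. Also $|e|\le2\eta|p|$.

### 3.1 Estimates valid in every dimension

**Lemma 3.1.** *On $\Omega$,*
$$
(Dp-Dp^\top)X+\nabla h=-e,\qquad|h|\le C\eta U.\tag{3.1}
$$
*Moreover, $U\le C|x|^2$ in some neighborhood of $0$.*

*Proof.* We have $\nabla h=Dp^\top X+D\hat f^\top p+x$, so (2.3) gives the identity. Its scalar product with $X$ gives $|Xh|=|e\cdot X|\le C\eta l$. Integration along an orbit proves the bound on $h$.

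Near $0$ we have $|\hat f(x)-\theta(x)x|\le2\eta|x|+O(|x|^2)\le|x|$. There
$$
X(x\cdot p)=-|x|^2-|p|^2+p\cdot(\hat f-\theta x)\le-l .
$$
Since the origin is stable, $U\le|x||p|$ on a smaller neighborhood. On it,
$$
\tfrac12|p|^2=p\cdot\hat f+\tfrac12|x|^2-h\le C|x||p|+\tfrac12|x|^2 .
$$
Thus $|p|\le C|x|$ and $U\le C|x|^2$. ∎

**Lemma 3.2.** *Suppose that $B_r\subset\Omega$, and that $\Phi\in C^1(B_r)$ and $K>0$ satisfy*
$$
\Phi\ge\Phi(0)=0,\qquad|\nabla\Phi-p|\le K\eta|x|,\qquad|h|\le K\eta|x|^2\quad\text{on }B_r .
$$
*There are $\eta_0,c,C>0$, depending only on $L$ and $K$, such that for $\eta\le\eta_0$ and $|x_0|<cr$ the true closed loop satisfies*
$$
|x(t)|\le Ce^{-ct}|x_0|,\qquad J_p(x_0)\le(1+C\eta)V(x_0).\tag{3.2}
$$

*Proof.* The hypotheses give $|p|\le C|x|$, $\Phi\le C|x|^2$ and $|H(x,\nabla\Phi)|\le C\eta|x|^2$. For any control, while the state is in $B_r$,
$$
\dot\Phi+\tfrac12(|x|^2+|u|^2)=H(x,\nabla\Phi)+\tfrac12|u+\nabla\Phi|^2.\tag{3.3}
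$$
For $u=-p$ this gives $\dot\Phi\le-(1-C\eta)l$. The cost accumulated before leaving $B_r$ is therefore at most $\Phi(x_0)/(1-C\eta)\le C|x_0|^2$. By (2.1), $|x(t)|\le C|x_0|$ up to that time. For small $c$ the state never leaves, and
$$
J_p(x_0)\le\Phi(x_0)/(1-C\eta).
$$

By (2.1) again, any control of cost at most $J_p(x_0)$ keeps the state in $B_r$ and drives it to $0$. By (3.3) its cost is at least $\Phi(x_0)/(1+C\eta)$. This proves the cost bound.

Finally, the remaining cost $I(t)=\int_t^\infty l$ satisfies $I\le C\Phi\le C|x|^2\le-C\dot I$. Since $|x(t)|^2\le CI(t)$ by (2.1), the state decays exponentially. ∎

### 3.2 The planar case

No bound on $Dp$ is available, and we do not estimate the curl of $p$ itself. Instead we move $p$ onto the zero level of the surrogate Hamiltonian. In the plane, the curl of the corrected field is determined by the curvature of the orbits.

**Lemma 3.3.** *Let $n=2$. On $\Omega\setminus\{0\}$ put*
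$$
\rho=(|\hat f|^2+|x|^2)^{1/2},\qquad\bar p=\hat f-\rho X/|X| .
$$
*Let $\eta\le\varepsilon\le1/4$. At every point where $|h|\le\varepsilon|x|^2$,*
$$
|p|\le C|x|,\qquad|\bar p-p|\le C\varepsilon|x|,\qquad|\operatorname{curl}\bar p|\le C\varepsilon .
$$

*Proof.* The field $X$ vanishes only at $0$, so $\bar p$ is smooth. Since $|X|^2=\rho^2-2h$, at the point in question we have $c|x|\le|X|\le C|x|$, and $\lambda=\rho/|X|$ satisfies $|\lambda-1|\le C\varepsilon$. As $\bar p-p=(1-\lambda)X$, the first two bounds follow.

Put $\mathbf t=X/|X|$, $\nu=\mathbf t^\perp$ and $\kappa=\operatorname{curl}\mathbf t=\nu\cdot D_{\mathbf t}\mathbf t$. By (2.3),
$$
DX\,X=(D\hat f-D\hat f^\top)X+\rho\nabla\rho+e .
$$
The $\nu$-component of this identity is
$$
|X|^2\kappa=|X|\operatorname{curl}\hat f+\rho D_\nu\rho+e\cdot\nu .
$$
Consequently
$$
\operatorname{curl}\bar p=\operatorname{curl}\hat f-\rho\kappa+D_\nu\rho
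=(1-\lambda)\operatorname{curl}\hat f+(1-\lambda^2)D_\nu\rho-\lambda\frac{e\cdot\nu}{|X|}.
$$
Both $\operatorname{curl}\hat f$ and $\nabla\rho$ are bounded by $C$, which proves the last estimate. ∎

**Theorem 3.1.** *For each $L$ there are $\eta_0,c,C>0$ with the following property. Let $f\in\mathcal F_n(L)$ and $\eta\le\eta_0$, and let $p$ be a stable graph of an $\eta$-surrogate over $\Omega\supset B_R$, where $0<R\le\infty$. If $n\le2$, or if the surrogate is consistent, then (3.2) holds for all $|x_0|<cR$.*

*Proof.* We verify the hypotheses of Lemma 3.2 for every $r<R$.

1\. Suppose the surrogate is consistent. Then $e=0$, so (3.1) gives $Xh=0$. Hence $h=0$ and $(Dp-Dp^\top)X=0$. By Cartan's formula, the Lie derivative of the one-form $p$ along $X$ is $d(p\cdot X)=-dl$. Therefore
$$
p=\phi_t^*p+d\int_0^tl\circ\phi_s\,ds .
$$
Letting $t\to\infty$ gives $p=\nabla U$, and we take $\Phi=U$.

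2\. The case $n=1$ reduces to $n=2$ by adding a decoupled state $\dot x'=u'$ with costate $p'=x'$. So let $n=2$. Let $M\ge1$ be a constant to be chosen, and suppose for some $r<R$ that
$$
U\le M|x|^2\quad\text{on }\bar B_r.\tag{3.4}
$$
Put $\mathcal D=\bigcup_{t\ge0}\phi_t(B_r)$ and $\mathcal K=\bigcup_{t\ge0}\phi_t(\bar B_r)$. The set $\mathcal K$ is compact. The set $\mathcal D$ is open, connected and forward invariant. It is simply connected, because the flow carries every loop into $B_r$.

Since $U$ decreases along orbits, $U\le Mr^2$ on $\mathcal K$. Together with (3.4), this gives $U\le M|x|^2$ on all of $\mathcal K$. By (3.1), Lemma 3.3 applies on $\mathcal K\setminus\{0\}$ with $\varepsilon=CM\eta$, provided $M\eta$ is small.

3\. By Tietze's theorem, extend $\operatorname{curl}\bar p$ from $\mathcal K\setminus\{0\}$ to a continuous function $\omega$ on $\mathbb R^2\setminus\{0\}$ with $|\omega|\le C\varepsilon$. Define
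$$
A(x)=x^\perp\int_0^1t\,\omega(tx)\,dt,\qquad A(0)=0 .
$$
Then $A$ is continuous, $|A|\le C\varepsilon|x|$, and $\operatorname{curl}A=\omega$ in distributions. The last identity is a direct computation for smooth $\omega$, and follows in general by bounded approximation.

Set $\bar p(0)=0$. The field $\bar p-A$ is continuous on $\mathcal D$ and has zero distributional curl. The origin contributes nothing, because the field is bounded there. Since $\mathcal D$ is simply connected, $\bar p-A=\nabla\Phi$ for some $\Phi\in C^1(\mathcal D)$ with $\Phi(0)=0$. Thus $|\nabla\Phi-p|\le C\varepsilon|x|$.

4\. If $\varepsilon$ is below a constant depending only on $L$, then
$$
X\Phi\le-l+h+C\varepsilon|x|^2\le-l/2\quad\text{on }\mathcal D .
$$
Integration along orbits gives $0\le U\le2\Phi$. Integration of $|\nabla\Phi|\le C|x|$ along rays gives $\Phi\le C_1|x|^2$ on $B_r$, with $C_1$ independent of $M$. So (3.4) implies $U\le2C_1|x|^2$ on $\bar B_r$.

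Choose $M$ larger than $2C_1$ and the local constant of Lemma 3.1, and then choose $\eta_0$ small. Now (3.4) holds for small $r$, and it improves strictly whenever it holds. By continuity it holds for every $r<R$. Lemma 3.2 applies with $K=CM$. ∎

## 4 Extremal fields on a stretched cylinder

We now work in $\mathbb R^3$. Fix $\mu>0$ and put $\ell(\tau)=e^{(\mu+2)\max(\tau,0)}$. Once the parameter $\vartheta_0$ below is fixed, constants depend only on $\mu$.

### 4.1 The cylinder

The following lemma is proved in the appendix.

**Lemma 4.1.** *There is a smooth vector field $v(\tau,\cdot)$ on $S^2$, defined for $\tau\ge0$, vanishing for $\tau$ near $0$, and bounded together with each of its derivatives, with the following property. Its flow carries the equator $\gamma(0,\sigma)=(\cos\sigma,\sin\sigma,0)$ to curves $\gamma(\tau,\sigma)$ satisfying*
$$
|\gamma_\sigma|\ge c\,\ell,\qquad|\partial_\tau^i\partial_\sigma^j\gamma|\le C_{ij}\,\ell^{\,j}.\tag{4.1}
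$$

For $\tau\le0$ we use circles of latitude,
$$
\gamma(\tau,\sigma)=(\sin\vartheta(\tau)\cos\sigma,\ \sin\vartheta(\tau)\sin\sigma,\ \cos\vartheta(\tau)).
$$
Here $\vartheta$ is smooth and nondecreasing, equals a small $\vartheta_0>0$ for $\tau\le-1$, and equals $\pi/2$ near $0$. Extend $v$ to $\tau\le0$ by the meridional field that generates this motion, cut off near the poles. Define
$$
F_0(x)=-x+|x|\,v\big(-\log|x|,\ x/|x|\big),\qquad Y(\tau,\sigma)=e^{-\tau}\gamma(\tau,\sigma).
$$
On $\mathbb R^3\setminus\{0\}$ we have $x\cdot F_0=-|x|^2$, $|F_0|\le C|x|$ and $\|DF_0\|\le C$. The image $\Sigma$ of $Y$ is an embedded cylinder, and $F_0(Y)=Y_\tau$. We write $y$ for its points, $\nu$ for its unit normal, and $\mathbf t=Y_\sigma/|Y_\sigma|$.

Consider the tangent frame
$$
e_1=e^\tau Y_\tau=\gamma_\tau-\gamma,\qquad e_2=e^\tau Y_\sigma/\ell=\gamma_\sigma/\ell .
$$
We have $e_1\cdot\gamma=-1$, $e_2\cdot\gamma=0$ and $|e_2|\ge c$. Hence its Gram matrix $G$ stays in a compact set of positive definite matrices, and $\|\partial_\sigma^jG\|\le C_j\ell^j$. For $\tau\ge0$ these bounds do not depend on $\vartheta_0$. By (4.1), $|\nu_\tau|+|\nu_\sigma|/\ell\le C$, so
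$$
|D_Z\nu|\le C|Z|/|y|\quad\text{for all tangent vectors }Z.\tag{4.2}
$$

For $\tau\le0$ put
$$
m(\tau)=|Y_\tau||Y_\sigma|=e^{-2\tau}\sin\vartheta\,\sqrt{1+\vartheta'^2},\qquad\Gamma_*=\min_{\tau\le0}m(\tau).
$$
Then $0<\Gamma_*\le e^2\sin\vartheta_0$ and $m(0)=1$. For small $\vartheta_0$ the minimum is attained at some $\tau_*\in[-1,0)$, which we call the neck. For $\tau\le-2$ we have $m\ge e^2\Gamma_*$.

### 4.2 Fields with prescribed circulation

**Lemma 4.2.** *If $\vartheta_0$ is small enough, there are tangent fields $W_\Gamma$ on $\Sigma$, defined for $|\Gamma|<\Gamma_*$ and smooth in $(y,\Gamma)$, with $W_0=0$ and the following properties. Put $X_\Gamma=F_0-W_\Gamma$.*

*(a) $|X_\Gamma|=|F_0|$.*

*(b) There is a smooth function $b(y,\Gamma)$ with $|b|\le C$ and*
$$
D_{X_\Gamma}W_\Gamma+DF_0^\top W_\Gamma=-b\,(W_\Gamma\cdot\mathbf t)\,\nu .
$$

*(c) $X_\Gamma\tau=\sqrt{1-\Gamma^2/m^2}$ for $\tau\le0$, and $\frac12\le X_\Gamma\tau\le\frac32$ for $\tau\ge0$.*

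*(d) $|\partial_\Gamma W_\Gamma|\le Ce^{2\tau}|y|$ for $\tau\le-2$, and $|\partial_\Gamma W_\Gamma|\le Ce^{-\mu\tau}|y|$ for $\tau\ge0$.*

*Proof.* We seek a field $W$ whose dual one-form $k\,d\tau+\xi\,d\sigma$ is closed on $\Sigma$, and which satisfies
$$
W\cdot F_0=\tfrac12|W|^2.\tag{4.3}
$$
Equation (4.3) is equivalent to (a).

1\. For $\tau\le0$ the vectors $Y_\tau$ and $Y_\sigma$ are orthogonal. Take
$$
W_\Gamma=\Big(1-\sqrt{1-\Gamma^2/m^2}\Big)Y_\tau+\Gamma\,\frac{Y_\sigma}{|Y_\sigma|^2}.\tag{4.4}
$$
This solves (4.3). The form is closed, because $\xi=\Gamma$ and $k$ depends only on $\tau$. The first term has norm at most $|\Gamma|/|Y_\sigma|=|W_\Gamma\cdot\mathbf t|$. The first parts of (c) and (d) follow from (4.4), using $m\ge e^2\Gamma_*$ for $\tau\le-2$.

2\. For $\tau\ge0$ put $\kappa=e^{2\tau}k$ and $a=e^{-\mu\tau}\xi$. Then $W\cdot e_1=e^{-\tau}\kappa$ and $W\cdot e_2=e^{-\tau}a$, and (4.3) becomes
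$$
\kappa=\tfrac12(\kappa,a)\,G^{-1}(\kappa,a)^\top .
$$
By the implicit function theorem, for small $a$ the root near zero is $\kappa=a^2Q(G,a)$ with $Q$ smooth. Write $\xi=\Gamma\zeta$. The closedness condition $\partial_\tau\xi=\partial_\sigma k$ holds if
$$
\partial_\tau\zeta=\partial_\sigma\big[N(\tau,\sigma,\zeta)\big],\qquad
N=\Gamma e^{-\mu\tau}\ell^{-1}\zeta^2\,Q(G,\Gamma e^{-\mu\tau}\zeta).\tag{4.5}
$$
We solve this equation with $\zeta(0,\cdot)=1$. For $|\zeta|\le2$ and $i+j\le2$,
$$
|\partial_\sigma^i\partial_\zeta^jN|\le C|\Gamma|e^{-\mu\tau}\ell^{\,i-1},\tag{4.6}
$$
with $C$ independent of $\vartheta_0$. We may thus make $\Gamma_*$ as small as needed by decreasing $\vartheta_0$.

3\. The characteristics of (4.5) satisfy $\sigma'=-N_\zeta$ and $\zeta'=N_\sigma$. By (4.6) they exist for all $\tau\ge0$, with $|\zeta-1|\le C|\Gamma|\le\frac12$. Let $\sigma_0$ be the initial point, and put $A=\partial\sigma/\partial\sigma_0$ and $B=\ell^{-1}\partial\zeta/\partial\sigma_0$. Then $A(0)=1$, $B(0)=0$ and
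$$
A'=-N_{\sigma\zeta}A-\ell N_{\zeta\zeta}B,\qquad
B'=-(\mu+2)B+\ell^{-1}N_{\sigma\sigma}A+N_{\sigma\zeta}B .
$$
Apart from the damping term, all coefficients are bounded by $C|\Gamma|e^{-\mu\tau}$. Gronwall's inequality gives $|A|+|B|\le e^{C|\Gamma|}$, and then $|A-1|\le C|\Gamma|\le\frac12$. So $\sigma_0\mapsto\sigma$ is a circle diffeomorphism for every $\tau$. Equation (4.5) therefore has a global solution, smooth in $(\tau,\sigma,\Gamma)$.

For $\tau$ near $0$ the matrix $G$ does not depend on $\sigma$. There $\zeta=1$, and the solution is given by formula (4.4). The two pieces thus join smoothly.

4\. For $\tau\ge0$ we have $|W_\Gamma|\le C|a||y|\le C|\Gamma||y|$. Since $X_\Gamma\tau=1+y\cdot W_\Gamma/|y|^2$, this proves (c). The derivative $\xi_\Gamma=\partial_\Gamma\xi$ solves
$$
\partial_\tau\xi_\Gamma=\partial_\sigma(N_\zeta\,\xi_\Gamma),\qquad\xi_\Gamma(0,\cdot)=1 .
$$
Hence $\xi_\Gamma=1/A$ along characteristics. So $|\partial_\Gamma a|+|\partial_\Gamma\kappa|\le Ce^{-\mu\tau}$, which proves (d).

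5\. For a tangent vector $Z$, closedness and (4.3) give
$$
Z\cdot\big(D_{X_\Gamma}W+DF_0^\top W\big)=X_\Gamma\cdot D_ZW+W\cdot D_ZF_0=D_Z\big(W\cdot F_0-\tfrac12|W|^2\big)=0 .
$$
The normal component is $-W\cdot(D_{X_\Gamma}\nu-DF_0\,\nu)$. By Steps 1–3, the field $\widetilde W=W_\Gamma/\Gamma$ is smooth across $\Gamma=0$ and satisfies $0<|\widetilde W|\le C\,\widetilde W\cdot\mathbf t$. Take
$$
b=\frac{\widetilde W\cdot(D_{X_\Gamma}\nu-DF_0\,\nu)}{\widetilde W\cdot\mathbf t}.
$$
It is bounded by (a) and (4.2). This proves (b). ∎

## 5 Loss of stability with three or more states

### 5.1 Failure on a ball of radius $R$

We place the fields $W_\Gamma$ on parallel copies of $\Sigma$. A bounded shear in the drift will cancel the normal force in Lemma 4.2(b).

**Theorem 5.1.** *For every $\mu>0$ there are $L,C,R_0$ with the following property. For all $n\ge3$, $R\ge R_0$ and $M\ge1$ there is a conservative $f\in\mathcal F_n(L)$, vanishing on $B_1$, which has two $CR^{-\mu}$-surrogates with stable graphs over $\mathbb R^n$ such that:*

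*(i) For the first, $\hat f=f$, and $J_p(x_0)\ge M\,V(x_0)$ for some nonzero $x_0\in B_R$.*

*(ii) For the second, the true closed loop has a compact forward invariant set in $B_R\setminus\{0\}$ with nonempty interior. The cost is infinite on this set.*

*Proof.* We take $n=3$ until the last step.

1\. *Parameters.* Let $T$ be large and $0<\varepsilon\le e^{-\mu T}$. Put
$$
T'=\max(2,\mu T/2),\qquad\Gamma_1=\Gamma_*\sqrt{1-\varepsilon^2}.
$$
A thickness $\delta>0$ is chosen last, small enough for all the estimates below. Constants in $O(\delta)$ may depend on $T$ and $\varepsilon$, but $c$ and $C$ do not.

Multiply $v$ by a cutoff in $\tau$ that equals $1$ on $[-T'-3,T+3]$, has support in $(-T'-4,T+4)$, and has derivative bounded by $2$. Then $F_0=-x$ near $0$ and near infinity, and still $\|DF_0\|\le C$. The field is unchanged near the compact piece $\Sigma'=\Sigma\cap\{-T'-2\le\tau\le T+2\}$.

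Around this piece use the tubular coordinates
$$
x=y+\delta z\,\nu(y),\qquad y\in\Sigma',\quad|z|\le3 .
$$
The quantities $\tau,\nu,\mathbf t$ are evaluated at $y$. We have $\nabla z=\nu/\delta$ and $Dy=I-\nu\nu^\top+O(\delta)$.

Choose smooth cutoffs with values in $[0,1]$ and first derivatives bounded by $2$:

- $\chi(\tau)$ equals $1$ on $[-T',T]$ and has support in $(-T'-1,T+1)$;
- $\psi(z)$ equals $1$ on $[-1,1]$ and has support in $(-2,2)$;
- $\rho(\tau,z)$ equals $1$ on $[-T'-1,T+1]\times[-2,2]$ and has support in $(-T'-2,T+2)\times(-3,3)$.

2\. *The drift and the costate.* Put
$$
\Gamma(\tau,z)=\Gamma_1\chi(\tau)\psi(z),\qquad\beta(y,z)=\int_0^zb\big(y,\Gamma(\tau,z')\big)\,dz' .
$$
In the tube define
$$
F=F_0(x)+\delta\rho\beta\,\mathbf t,\qquad w=W_{\Gamma(\tau,z)}(y)+\rho\,\big(F_0(x)\cdot\nu\big)\nu .
$$
Outside it set $F=F_0$ and $w=0$. Let $f=F+x$, $p=x+w$ and $X=F-w$.

The vector $\mathbf t$ is orthogonal to both $y$ and $\nu$, so $f$ is conservative. In the tube,
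$$
DF=DF_0(y)+\partial_z(\rho\beta)\,\mathbf t\nu^\top+O(\delta).\tag{5.1}
$$
Since $|b|\le C$, we get $f\in\mathcal F_3(L)$ with $L$ depending only on $\mu$.

Because $F_0$ is tangent to $\Sigma'$, the function $F_0(x)\cdot\nu$ and its first derivatives in $(y,z)$ are $O(\delta)$. Hence
$$
X=X_\Gamma(y)+O(\delta),\qquad Xz=(1-\rho)\,\frac{F_0(x)\cdot\nu}{\delta}.\tag{5.2}
$$
Thus $Xz$ stays bounded as $\delta\to0$, and it vanishes near the support of $\Gamma$.

By Lemma 4.2(c), $X_\Gamma\tau\ge\varepsilon$. In the tube we therefore have
$$
x\cdot X=-|y|^2X_\Gamma\tau+O(\delta)<0,
$$
and outside it $x\cdot X=-|x|^2$. Also $X=-x$ near $0$ and near infinity. So $X$ is complete, $DX(0)=-I$, and all orbits tend to $0$.

Put $f_0=F_0(y)+y$, which is orthogonal to $y$. By Lemma 4.2(a),
$$
|y+W_\Gamma|=|f_0-X_\Gamma|\ge\big(|f_0|^2+|y|^2\big)^{1/2}-|f_0|\ge c|y| .
$$
Hence $|p|\ge c|x|$ everywhere.

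3\. *The residual.* Outside the tube the residual $\mathcal R$ of (2.5) vanishes. Inside it, (5.2) and (5.1) give
$$
Dw\,X=D_{X_\Gamma}W_\Gamma+\Gamma_1\chi'\psi\,(X_\Gamma\tau)\,\partial_\Gamma W_\Gamma+O(\delta),
$$
$$
DF^\top w=DF_0^\top W_\Gamma+b\,(W_\Gamma\cdot\mathbf t)\,\nu+O(\delta).
$$
Here $D_{X_\Gamma}W_\Gamma$ is taken at fixed $\Gamma$, and we used that $\rho=1$ near the support of $\Gamma$. By Lemma 4.2(b),
$$
\mathcal R=\Gamma_1\chi'\psi\,(X_\Gamma\tau)\,\partial_\Gamma W_\Gamma+O(\delta).
$$
Since $\chi'=0$ on $[-T',T]$, Lemma 4.2(c) and (d) give
$$
|\mathcal R|\le Ce^{-\mu T}|x|.\tag{5.3}
$$

4\. *The first surrogate.* Set
$$
\hat f=f,\qquad\theta=Df-p\,\mathcal R^\top/|p|^2 .
$$
The correction is smooth, since $\mathcal R$ vanishes near $0$. Equation (2.3) holds exactly, and $\|\theta-Df\|\le Ce^{-\mu T}$. By Step 2, $p$ is a stable graph over $\mathbb R^3$.

The true closed loop is $X$, which equals $X_{\Gamma_1}$ on $\Sigma\cap\{-2\le\tau\le0\}$. Start at a point $x_0\in\Sigma$ with $\tau=-2$, so that $V(x_0)=e^4/2$. Since $\tau_*$ is an interior minimum of $m$, the orbit remains in $\{|x|\ge1\}$ for the time
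$$
\int_{-2}^0\frac{d\tau}{\sqrt{1-\Gamma_1^2/m^2}}\ge\int_{-2}^0\frac{d\tau}{\sqrt{\varepsilon^2+C(\tau-\tau_*)^2}}\ge c\log\frac1\varepsilon .
$$
Choosing $\varepsilon$ small gives $J_p(x_0)\ge M\,V(x_0)$.

5\. *The second surrogate.* Fix a smooth field $Z$, compactly supported in $\{e^{-1}<|x|<e^3\}$, with $Z(x)=F_0(y)$ near $\Sigma\cap\{-2\le\tau\le0\}$. Here $y$ is the nearest point of $\Sigma$, so $Z$ does not depend on $T$, $\varepsilon$ or $\delta$. Set
$$
\hat f=f+2\varepsilon Z,\qquad\tilde p=p+2\varepsilon Z .
$$
Then $\hat f-\tilde p=X$, and $|\tilde p|\ge c|x|$ for large $T$. The new residual
$$
\widetilde{\mathcal R}=D\tilde p\,X+Df^\top\tilde p+x=\mathcal R+2\varepsilon\,(DZ\,X+Df^\top Z)
$$
also satisfies (5.3). With $\theta=Df-\tilde p\,\widetilde{\mathcal R}^\top/|\tilde p|^2$ we obtain a $Ce^{-\mu T}$-surrogate with stable graph $\tilde p$ over $\mathbb R^3$.

The true closed loop is now $f-\tilde p=X-2\varepsilon Z$. Consider the solid torus
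$$
\mathcal T=\{-2\le\tau\le\tau_*,\ |z|\le1\}.
$$
Near $\mathcal T$ we have $\dot z=0$ exactly. On $\mathcal T$,
$$
\dot\tau=\sqrt{1-\Gamma_1^2/m^2}-2\varepsilon+O(\delta).
$$
At $\tau=-2$ this is at least $\sqrt{1-e^{-4}}-2\varepsilon+O(\delta)>0$. At $\tau=\tau_*$ it equals $-\varepsilon+O(\delta)<0$. So $\mathcal T$ is forward invariant.

6\. *Scaling.* Replace each vector field $a(x)$ by $\lambda a(x/\lambda)$, and $\theta(x)$ by $\theta(x/\lambda)$. This preserves $L$, the error bounds, equation (2.3) and all cost ratios. Take $T=\log R-7$ and $\lambda=e^{T+4}$. Then $f$ vanishes on $B_1$, the images of $x_0$ and $\mathcal T$ lie in $B_{R/2}$, and the error is at most $CR^{-\mu}$.

For $n>3$, add decoupled states $\dot x'=u'$ with costate $p'=x'$, and multiply the invariant set by $\{|x'|\le1\}$. ∎

### 5.2 One system for all tolerances

**Theorem 5.2.** *For every $n\ge3$ there is a smooth conservative $f$, with $D^kf$ bounded for each $k\ge1$, that has the following property. For every integer $j\ge1$ it has two $(1/j)$-surrogates with stable graphs over $\mathbb R^n$. The first has $\hat f=f$ and $J_p(x_0)\ge j\,V(x_0)$ for some $x_0\ne0$. For the second, the true closed loop has a compact forward invariant set with nonempty interior that does not contain $0$. For both, all derivatives of $D\hat f-Df$ and $\theta-Df$ up to order $j$ are bounded by $1/j$.*

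*Proof.* It suffices to treat $n=3$. Apply Theorem 5.1 with $\mu=1$, $M=j$ and $R$ so large that the error is at most $1/j$. The resulting drift $f_j$, the model errors, and the fields $p-x$ and $\tilde p-x$ are supported in a compact spherical shell.

Rescale again by a factor $\lambda_j$. This multiplies $D^kf_j$ by $\lambda_j^{1-k}$, and the $k$-th derivatives of the two matrix errors by $\lambda_j^{-k}$. Choose the $\lambda_j$ inductively so that the shells are disjoint and tend to infinity, $\|D^kf_j\|\le1$ for $2\le k\le j$, and the errors satisfy the stated bounds.

Put $f=\sum_jf_j$. For a given $j$, use the surrogates of $f_j$ in the $j$-th shell. Elsewhere take $\hat f=f$, $\theta=Df$ and $p=x$. There (2.3) holds by Lemma 2.1, and $x\cdot X=-|x|^2$. The graphs are therefore stable graphs over $\mathbb R^3$. The slow passage and the invariant set lie in the $j$-th shell and are unchanged. ∎

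### 5.3 A power of the radius is sufficient

**Proposition 5.1.** *Let $f\in\mathcal F_n(L)$ be conservative and vanish on $B_1$. Let $R\ge1$, and let $p$ be a stable graph of an $\eta$-surrogate over $\Omega\supset B_R$. If $\kappa:=2\eta R^{2L}\le1/10$, then for all $x_0\in B_R$ the true closed loop satisfies*
$$
|x(t)|\le e^{-(1-\kappa)t}|x_0|,\qquad J_p(x_0)\le(1+\kappa^2)V(x_0).
$$

*Proof.* Along the orbits of $X$, the field $w=p-x$ satisfies
$$
\dot w=(I-Df^\top)w+d,\qquad|d|\le\eta(2|x|+|w|),\qquad\frac{d}{dt}|x|\le-(1-\eta)|x|+|w| ,
$$
where $d=f-\hat f-(\theta-Df)^\top p$. Note that $\eta\le1/20$.

In $B_1\setminus\{0\}$, the norm $|w|$ increases on the cone $|w|\ge|x|/4$, and $|x|$ decreases on the boundary of this cone. So an orbit that stays in $B_1$ and tends to $0$ never meets the cone. Hence $|w|\le|x|/4$ near $0$.

Suppose that $|w|\le|x|/4$ on $\bar B_r$, where $r<R$. Orbits starting there satisfy $|x(t)|\le e^{-t/2}|x_0|$, so they spend time at most $2\log R$ outside $B_1$. The fundamental matrix $\Pi$ of $Df-I$ along such an orbit thus obeys $\|\Pi(t)\|\le R^{2L}e^{-t}$. Since $\frac{d}{dt}(\Pi^\top w)=\Pi^\top d$,
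$$
|w(x_0)|\le3\eta R^{2L}|x_0|\int_0^\infty e^{-3t/2}dt=\kappa|x_0| .
$$
By continuity in $r$, this bound holds on all of $B_R$. The true closed loop then satisfies $\frac{d}{dt}|x|\le-(1-\kappa)|x|$, and (2.4) gives the cost bound. ∎

**Remark 5.1.** Fix $n\ge3$ and consider the class of Proposition 5.1. Let $\eta_*(L,R)$ be the supremum of the errors for which every stable graph over $\Omega\supset B_R$ stabilizes all of $B_R$. For $L$ at least as large as in Theorem 5.1 and $R\ge R_0$,
$$
\tfrac1{20}R^{-2L}\le\eta_*(L,R)\le CR^{-\mu}.
$$
An optimal trajectory needs time $\log R$ to pass from $\partial B_R$ to $\partial B_1$. So the tolerance decays exponentially in the transit time, and no faster. We do not determine the exact exponent.

## 6 An explicit example

The drifts of Section 5 contain thin layers, and we have no uniform bound on $|x|\,\|D^2f\|$ for them. With four states and a state-dependent input direction, exponential growth of the gap occurs without such layers, and for a single error pattern.

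Consider $\dot x=f(x)+g(x)u$ with scalar $u$ and cost $\int(|x|^2+\frac12u^2)\,dt$. The Hamiltonian is $H=p\cdot f-\frac12(g\cdot p)^2+|x|^2$. Suppose that $f$, $g$ and $Dg$ are known exactly, and that $\theta=Df+\eta E$. The characteristic system and the feedback of [3] are then
$$
\dot x=H_p,\qquad\dot p=-H_x-\eta E^\top p,\qquad u=-g\cdot p.\tag{6.1}
$$

**Proposition 6.1.** *For every $\mu>0$ there are smooth $f,g$ on $\mathbb R^4$, with $\|D^kf\|\le C_k|x|^{1-k}$ and $\|D^kg\|\le C_k|x|^{-k}$ for all $k\ge0$, and a smooth compactly supported matrix field $E$, with the following properties. The value function is $V=\frac12|x|^2$. For every $\eta>0$ the stable manifold of (6.1) is a smooth graph over $\mathbb R^4$, and for all $R\ge2$,*
$$
c\,\eta^2R^{2\mu}\le\max_{|x_0|=R}\frac{J_p(x_0)-V(x_0)}{V(x_0)}\le C\,\eta^2R^{2\mu}.
$$

*Proof.* 1\. On the solid torus $\mathcal N=\{|z_2|\le\frac12\}\subset S^3\subset\mathbb C^2$ use the coordinates $\varphi=\arg z_1$ and $\zeta=z_2$. Let $\mathcal N'=\{|\zeta|\le\frac14\}$. The solenoid map $(\varphi,\zeta)\mapsto(2\varphi,(e^{i\varphi}+\zeta)/8)$ embeds $\mathcal N$ in the interior of $\mathcal N'$.

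The image of the core circle is isotopic to the core. Indeed, use the curves $(\cos t\,e^{i\varphi},\sin t\,e^{i\varphi})$ as $t$ increases from $0$ to $\pi/2$, and then $(\cos t\,e^{2i\varphi},\sin t\,e^{i\varphi})$ as $t$ decreases to $\arcsin\frac18$. Isotopies of compact submanifolds extend to ambient isotopies, and closed tubular neighborhoods are unique up to ambient isotopy and fiberwise isometry [12, Chapters 4 and 8]. So there is a diffeomorphism $\Psi$ of $S^3$, isotopic to the identity, with
$$
\Psi(\mathcal N)\subset\operatorname{int}\mathcal N',\qquad\varphi\circ\Psi=2\varphi\ \text{ on }\mathcal N .
$$

2\. Put $s=\log|x|$ and $t_0=(\log2)/(\mu+2)$. For $k\ge0$, call $\{kt_0\le s\le(k+1)t_0\}$ the $k$-th shell. Let $f=-x$ in $B_1$ and in the inner half of each shell. In the outer halves add a field tangent to the spheres, the same in each shell up to scaling, so that crossing a shell inward applies $\Psi$ to $x/|x|$. Define
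$$
g=b(s)\,\psi(\zeta)\,|x|^{-1}\partial_\varphi ,
$$
where $\varphi,\zeta$ refer to $x/|x|$. Here $0\le\psi\le1$, $\psi=1$ on $\mathcal N'$, and $\psi$ is supported in the interior of $\mathcal N$. The function $b$ consists of the same nonzero bump inside the inner half of each shell with $k\ge1$.

The derivative bounds hold by scaling. Since $x\cdot f=-|x|^2$ and $x\cdot g=0$, the optimal control is $0$ and $V=\frac12|x|^2$.

3\. Let $\pi$ be the projection onto $S^3$ along the orbits of $f$. Let $\chi(s)$ be smooth, with $\chi=0$ for $s\le-1$ and $\chi=1$ for $s\ge-\frac12$. Put
$$
\alpha=\chi(s)\,\pi^*(\psi\,d\varphi),\qquad\omega=\chi'(s)\,\psi\,d\varphi .
$$
Then $\alpha\cdot f=0$ and $\iota_fd\alpha=-\omega$. Near the support of $g$ in the $k$-th shell, $\alpha=2^kd\varphi$. Hence $\iota_gd\alpha=0$, and in that shell
$$
a:=\alpha\cdot g=2^kb(s)\psi(\zeta)/|x| .
$$

Let $S(x)$ be the integral of $a^2/2$ along the forward $f$-orbit of $x$. It is smooth and satisfies $f\cdot\nabla S=-a^2/2$. Near the support of $g$, the current shell contributes to $S$ a function of $(s,\zeta)$. All later bumps are crossed with direction in $\mathcal N'$, so they contribute constants. Thus $g\cdot\nabla S=0$.

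4\. Set $p=x+\eta\alpha-\eta^2\nabla S$. Then $g\cdot p=\eta a$ and $H(x,p(x))=0$. With $X=H_p=f-\eta ag$,
$$
Dp\,X+H_x=\iota_Xdp+\nabla[H(x,p(x))]=-\eta\omega .
$$
On the support of $\omega$ we have $x\cdot p=|x|^2$. So the graph of $p$ is invariant under (6.1) for $E=x\omega^\top/|x|^2$. Near $0$ it is the local stable manifold $p=x$. Since $x\cdot X=-|x|^2$ everywhere, it is the whole stable manifold.

The feedback is $u=-\eta a$, and $XS=-a^2/2$. Therefore $J_p-V=\eta^2S$. For a constant $c_0>0$, the $k$-th shell contributes at most
$$
c_0\,4^ke^{-2kt_0}=c_0\,e^{(2\mu+2)kt_0}
$$
to $S$, with equality if $k\ge1$ and its whole bump is crossed with direction in $\mathcal N'$. Summing over the shells gives the upper bound. An orbit that crosses the outermost complete shell in this way gives the lower bound. ∎

## 7 Conclusion

For the fully actuated problem with $C^1$-accurate surrogates, the guarantees of the DD-SM method can be made independent of the domain exactly when there are at most two states. With three or more states, the required accuracy can be exponential in the transit time. This happens even though the optimal feedback is linear and the learned stable manifold is a smooth global graph.

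The cause is the separate estimation of the Jacobian. Under the same accuracy and graph assumptions, the choice $\theta=D\hat f$ gives domain-independent guarantees in every dimension. The exact exponent in Remark 5.1, and the planar case with a single input, are not settled here.

## Appendix: Proof of Lemma 4.1

We use the description of a Plykin map as a quotient of a modified torus automorphism [10], [11, §17.2], and check the required bounds.

1\. On $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, the matrix $A=\begin{pmatrix}5&2\\2&1\end{pmatrix}$ fixes the four half-integer points $P_i$. In orthonormal eigencoordinates $(u,s)$ it equals $\operatorname{diag}(\Lambda,\Lambda^{-1})$, where $\Lambda=3+2\sqrt2$.

Let $\beta$ be an even bump function of small support, equal to $1$ near $0$ and nonincreasing on $[0,\infty)$. In coordinates centered at each $P_i$, consider the field
$$
\log(2\Lambda)\,\beta(u)\beta(s)\,s\,\partial_s .
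$$
Let $h$ be its time-one map, and put $\Phi=h\circ A$. Then $\Phi$ commutes with $-I$ and equals $\operatorname{diag}(\Lambda,2)$ near each $P_i$. Since $(s\beta(s))'\le1$, its lift has the form
$$
\Phi(u,s)=(\Lambda u,\ Q(u,s)),\qquad0<Q_s\le2,
$$
and all derivatives of $Q$ of positive order are bounded. For small open discs $D_i$ about the $P_i$ we have $\Phi(D_i)\supset D_i$. So the compact set $K=\mathbb T^2\setminus\bigcup_iD_i$ is forward invariant.

2\. The quotient map $\wp:\mathbb T^2\to\mathbb T^2/\{\pm I\}\cong S^2$ is a local diffeomorphism off the $P_i$. Near each $P_i$ it is the squaring map in complex coordinates.

Precompose $\Phi$ with a map of the same form as $h$, with coefficient $\log(\Lambda/2)$ and support inside the $D_i$. The result agrees with $\Phi$ on $K$ and equals $\Lambda I$ near each $P_i$. It therefore descends to an orientation-preserving diffeomorphism $\Psi$ of $S^2$, with $\Psi\circ\wp=\wp\circ\Phi$ on $K$. Every orientation-preserving diffeomorphism of $S^2$ is smoothly isotopic to the identity [13].

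3\. The circle $c_0(\sigma)=(\sigma/2\pi,\,1/4)$, in the standard coordinates, lies in $K$ and is disjoint from $-c_0$. Hence $\wp\circ c_0$ is embedded. The direction of $c_0$ is not an eigendirection of $A$. So the lift of $\Phi^k\circ c_0$ has $u$-coordinate $\Lambda^k(a_1\sigma+a_0)$ with $a_1\ne0$, and it is a graph $s=q_k(u)$. Here $q_0$ is affine, and
$$
q_{k+1}(\Lambda u)=Q(u,q_k(u)).
$$
Differentiating $j\ge1$ times gives
$$
\sup|q_{k+1}^{(j)}|\le2\Lambda^{-j}\sup|q_k^{(j)}|+C_j ,
$$
where $C_j$ depends only on $Q$ and on bounds for the derivatives of $q_k$ of orders $1,\dots,j-1$. Since $2<\Lambda$, induction on $j$ bounds each derivative uniformly in $k$.

As $\wp$ is a local diffeomorphism on the compact set $K$, the curves $\gamma_k=\Psi^k\circ\wp\circ c_0=\wp\circ\Phi^k\circ c_0$ satisfy
$$
|\gamma_k'|\ge c\Lambda^k,\qquad|\gamma_k^{(j)}|\le C_j\Lambda^{jk}.
$$

4\. For $0\le\tau\le1$, let $v$ generate an isotopy that carries the parametrized equator to $\gamma_0$. It exists by the smooth Schoenflies theorem and [13]. For $\tau\ge1$, repeat one isotopy from the identity to $\Psi$ with period $(\log\Lambda)/(\mu+2)$. Take all these isotopies stationary near their endpoints.

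Then $v$ is smooth and eventually periodic, so each of its derivatives is bounded. During the period that starts from $\gamma_k$, the curve $\gamma(\tau,\cdot)$ is the image of $\gamma_k$ under a fixed compact smooth family of diffeomorphisms, and $\Lambda^k$ is comparable to $\ell(\tau)$. This proves (4.1). ∎
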